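# A sharp link-reliability threshold for the convergence rate of the multi-block alternating direction method in decentralized consensus optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-block alternating direction method with parallel splitting (MB-ADM) solves decentralized consensus problems with one broadcast per round and no per-link memory. Ling, Tao, Yin and Yuan analyzed its rate for average consensus over reliable links, in terms of a spectral radius that was left unestimated. This article treats smooth strongly convex objectives over links that each work with probability $p$. Failures are bidirectional and i.i.d. over time, and they may be arbitrarily correlated within a round. Let $K$ be the product of the condition numbers of the objectives and of the graph. On every connected graph, MB-ADM with tuned constant parameters has mean-square time constant $O(K^{1/2})$ for fixed $p>1/3$, $O(K^{2/3})$ for $p=1/3$, and $O(K)$ for fixed $p<1/3$. When the graph is regular and the links fail together, we prove a lower bound that covers all parameters and matches up to an absolute constant, uniformly in $p$. For independent failures on large edge-transitive $d$-regular graphs, the threshold is $1/(d+1)$. On rings, in an explicit range of $p$, MB-ADM is quadratically faster than its two-block special case.

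## 1 Introduction

In a networked multi-agent system, communication is usually the scarcest resource, and wireless links often drop messages. A decentralized algorithm should therefore need few rounds, and it should stay fast when some transmissions fail. This article determines how much unreliability a standard alternating direction method (ADM) can absorb before it slows down.

We study $L\ge2$ agents that jointly solve

$$\min_{x\in\mathbb R^N}\ \sum_{i=1}^L f_i(x).\tag{1}$$

Each $f_i$ is private to agent $i$, is $m$-strongly convex, and has an $M$-Lipschitz gradient, where $0<m\le M$. The case $m=M=1$ is average consensus. We write $\kappa=M/m$, let $\chi$ be the ratio of the largest to the smallest positive eigenvalue of the graph Laplacian, and put $K=\kappa\chi$.

### Related study

Ling, Tao, Yin and Yuan [1] introduced MB-ADM for (1). It has two parameters $\mu,\beta>0$, and $\mu=2\beta$ gives the two-block method TB-ADM. For average consensus over reliable links, their Proposition 1 gives the rate $t^{\kappa_M-1}\rho_M^t$, provided that $\rho_M<1$. Here $\rho_M$ is the largest modulus among the eigenvalues of a state transition matrix other than the simple eigenvalue $1$, and $\kappa_M$ is a Jordan block size. Their Proposition 2 verifies $\rho_M<1$ when $\mu\in\{\beta,2\beta\}$ and all degrees are below $1/(2\mu)$. They list packet loss as an open issue.

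For reliable links, rates of ADMs on quadratic consensus problems are studied in [2,3], and an asymptotic spectral formula is given in [4]. For smooth strongly convex objectives, the bound of Shi et al. [5] gives TB-ADM the time constant $O(\kappa\sqrt\chi+\chi)$. Makhdoumi and Ozdaglar [6] obtain the factor $\sqrt\kappa$ for a related method, with a network factor that is not accelerated. MB-ADM is a preconditioned form of the method of Chambolle and Pock [7], whose sharp deterministic step-size condition is known [8,9].

For lossy links, the closest works are [10,11]. Majzoobi et al. [10] prove convergence of a node-based ADM when the surviving graph is connected in every round, and they use more storage to remove this assumption. Bastianello et al. [11] prove almost sure convergence and a local linear rate for an ADM with per-link variables. Their model also allows one-directional losses. Related randomized primal-dual methods appear in [12,13].

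Among general gossip-based methods, the optimal order on static graphs is $\sqrt K$ [14]. The square root on $\chi$ is lost on adversarially varying graphs [15]. Under random edge activation, it is recovered by purpose-built accelerated methods, whose rates involve effective resistances [16–18]. We do not improve these general complexity bounds. Our question is when the ADM itself attains the order $\sqrt K$, and what its best rate is otherwise. We know of no earlier answer for lossy links.

### Our contribution

We remove the assumptions of quadratic objectives and reliable links from the rate analysis of [1], and we replace the spectral radius by explicit bounds. Failures are assumed bidirectional and i.i.d. over time.

1. For average consensus, we give a mean-square stability condition on every connected graph. We give exact criteria for reliable links, for simultaneous failures on regular graphs, and for independent failures on edge-transitive regular graphs (Proposition 1).
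2. For problem (1), we prove an explicit global linear rate on every connected graph (Proposition 2). The surviving graph need not be connected in any round.
3. Our main result bounds the best time constant of MB-ADM on every connected graph by an explicit function with three regimes. For simultaneous failures on regular graphs, this bound is tight up to an absolute constant. For independent failures on edge-transitive regular graphs, it locates the threshold exactly (Proposition 3).
4. On rings with independent failures, the best time constant for average consensus has order $L$, $L^{6/5}$ or $L^2$, according as $p>1/3$, $p=1/3$ or $p<1/3$. For $1/3<p<(5-\sqrt5)/6$, the restriction $\mu=2\beta$ raises the order from $L$ to at least $L^2$ (Proposition 4).

### Paper organization

Section 2 describes the link model and the algorithm. Section 3 states the results, and Section 4 concludes. All proofs are in Appendix 1.

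## 2 Problem formulation and the multi-block ADM

### Problem formulation

The network is a connected undirected graph with edge set $\mathcal E$, neighborhoods $\mathcal N_i$, degree matrix $D$ and largest degree $d_{\max}$. For an edge $e=\{i,j\}$, let $u_e$ be the difference of the $i$th and $j$th unit vectors. The Laplacian $W=\sum_e u_eu_e^T$ has eigenvalues $0=\sigma_1<\sigma_2\le\dots\le\sigma_L$, so $\chi=\sigma_L/\sigma_2$. We use the standard facts $W\preceq2D$ and $\sigma_L\ge d_{\max}$.

The symbol $\operatorname{avg}_k$ denotes the mean over $k=2,\dots,L$, and $\dagger$ denotes the pseudoinverse. We write $\langle x,y\rangle_S=x^TSy$ and $\|x\|_S^2=x^TSx$. Matrices act blockwise on stacked vectors.

In round $t$, a random subset of the edges works, in both directions. Its Laplacian is $W_t$. These subsets are i.i.d. over $t$, and each edge works with probability $p\in(0,1]$. Two special cases are:

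- **common outages**, where all edges work or fail together;
- **independent links**, where the edges fail independently.

We measure the fluctuation of the links by the smallest $v\ge0$ such that

$$\mathbb E\big[(W_t-pW)(pW)^\dagger(W_t-pW)\big]\preceq v\,pW.\tag{2}$$

**Lemma 1. (size of $v$)** *We always have $v\le(1-p)/p$, with equality for common outages. For independent links, let $R_e=u_e^TW^\dagger u_e$ be the effective resistance of $e$. Then*

$$\bar v:=\frac{1-p}{p}\cdot\frac{L-1}{|\mathcal E|}\ \le\ v\ \le\ \frac{1-p}{p}\max_eR_e,$$

*and $v=\bar v$ if the graph is edge-transitive.*

### The multi-block ADM over unreliable links

Each agent runs the updates of [1] and omits the neighbors it has not heard from. We include an extrapolation weight $\theta\ge1$. MB-ADM is the case $\theta=1$, which is assumed unless stated otherwise.

**Initialization:** Set $x^{(i)}(0)=0$ and $\lambda_i(-1)=0$.

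**Step 1:** In round $t\ge0$, agent $i$ broadcasts $x^{(i)}(t)$. It forms the sum $s_i(t)$ of the differences $x^{(i)}(t)-x^{(j)}(t)$ over its working links $\{i,j\}$.

**Step 2:** It sets $\lambda_i(t)=\lambda_i(t-1)+\beta s_i(t)$ and $q_i(t+1)=\lambda_i(t)+\theta\beta s_i(t)$.

**Step 3:** It computes

$$x^{(i)}(t+1)=\arg\min_x\ f_i(x)+2q_i(t+1)^Tx+\mu|\mathcal N_i|\,\|x-x^{(i)}(t)\|^2.$$

For $p=\theta=1$, this is exactly the algorithm of [1].

Let $x(t)$ stack the local copies, and let $x^*$ stack $L$ copies of the solution of (1). Define

$$\rho=\sup\ \limsup_{t\to\infty}\big(\mathbb E\|x(t)-x^*\|^2\big)^{1/t},\qquad T(\mu,\beta)=\frac1{1-\rho},\qquad T^*=\inf_{\mu,\beta>0}T(\mu,\beta).\tag{3}$$

The supremum is over all dimensions $N$ and all objectives with constants $m,M$. We set $T=\infty$ if $\rho\ge1$, and we call $T$ the *time constant*. Each agent broadcasts one vector per round, so $T$ also measures the asymptotic communication cost per digit of accuracy.

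## 3 Convergence rate analysis

### State transition equation

Let $f(x)=\sum_if_i(x^{(i)})$, and put

$$P=2\mu D,\quad A_t=2\beta W_t,\quad A=2\beta pW,\quad \alpha_k=2\beta p\sigma_k,\quad \bar\mu=2\mu d_{\max},\quad a=2\beta p/\mu.$$

The error variables are

$$x_t=x(t)-x^*,\quad y_t=2\lambda(t-1)+\nabla f(x^*),\quad g_t=\nabla f(x(t))-\nabla f(x^*),\quad w_t=(A_t-A)x_t.$$

Since $W_tx^*=0$, Step 2 and the optimality condition of Step 3 give

$$y_{t+1}=y_t+Ax_t+w_t,\qquad P(x_{t+1}-x_t)+g_{t+1}+y_{t+1}+\theta(Ax_t+w_t)=0.\tag{4}$$

Let $\mathbb E_t$ be the expectation given the rounds before $t$, which determine $x_t$ and $y_t$. The blocks of $\nabla f(x^*)$ sum to zero. Together with (2), this yields

$$y_t,w_t\in\operatorname{range}A,\quad \mathbb E_tw_t=0,\quad \mathbb E_t\|w_t\|_{A^\dagger}^2\le v\|x_t\|_A^2,\quad A\preceq aP,\quad P\preceq\bar\mu I.\tag{5}$$

### Convergence of MB-ADM on average consensus

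We first take scalar objectives $f_i(x)=\frac h2(x-b_i)^2$ with $h>0$, so that $g_t=hx_t$. We call (4) *stable* if $\mathbb E(\|x_t\|^2+\|y_t\|^2)$ decays geometrically from every initial state with $y_0\in\operatorname{range}A$.

**Proposition 1. (mean-square stability on average consensus)** *Let $B=2hI+4P-3A$.*

**Property 1.** *On every connected graph, $B\succ0$ is necessary for stability. It is sufficient if, in addition,*

$$\mathbb E\big[(A_t-A)(A^\dagger+9B^{-1})(A_t-A)\big]\prec2(hI+A).\tag{6}$$

*In particular, for $p=h=1$ we have $\rho_M<1$ if and only if $I+4\mu D-3\beta W\succ0$.*

**Property 2.** *Let the graph be regular, and put*

$$\psi(\alpha)=\frac{\alpha}{2(h+\alpha)}\Big(1+\frac{9\alpha}{2h+4\bar\mu-3\alpha}\Big).$$

*For common outages, stability is equivalent to $B\succ0$ and $v\,\psi(\alpha_L)<1$. For independent links, the conditions*

$$B\succ0,\qquad \bar v\,\operatorname{avg}_k\psi(\alpha_k)<1\tag{7}$$

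*are necessary, and they are sufficient if the graph is also edge-transitive. In both models, the necessary conditions already hold if the zero initialization gives $\sum_t\mathbb E\|x_t\|^2<\infty$ for every $b$.*

**Remark 1.** Since $W\preceq2D$, the criterion for $p=1$ contains both cases of Proposition 2 of [1]. Its sufficiency for $p=1$ is not new, as it is the $4/3$ condition of [9]. The new content concerns $p<1$. Reducing mean-square stability to the energy of impulse responses is a classical technique [19], which was applied to averaging in [20]. Here an exact identity evaluates that energy.

### Convergence rate of MB-ADM

We return to the general problem (1).

**Proposition 2. (explicit global rate)** *Consider any connected graph and any link law of Section 2. Suppose that $\theta\ge1$, that $\theta^2a<1$, and that*

$$\varepsilon\alpha_L\le\frac m4,\qquad\text{where}\quad \varepsilon=v\Big(1+\frac{(\theta^2+\theta+\frac12)a}{1-\theta a}\Big)-2\theta.\tag{8}$$

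*Then, for all $t\ge0$,*

$$\mathbb E\big(\|x_t\|_P^2+\|y_t\|_{A^\dagger}^2\big)\le C_0(1+\delta)^{-t},\qquad \delta=\min\Big\{\frac{\alpha_2}{8M},\ \frac m{64\bar\mu},\ \frac14\Big\},\tag{9}$$

*where $C_0=6\|x_0\|_P^2+4\|y_0\|_{A^\dagger}^2+\|g_0+y_0+\theta Ax_0\|^2_{(P-\theta A)^{-1}}$.*

To state the best rate over all parameters, define

$$\Phi(v,K)=\begin{cases}\sqrt{K/(2-v)},& v\le2-K^{-1/3},\\[2pt] K^{2/3},&|v-2|\le K^{-1/3},\\[2pt] (v-2)K,&v\ge2+K^{-1/3}.\end{cases}$$

This function is continuous and nondecreasing in $v$.

**Proposition 3. (main result: the best time constant of MB-ADM)**

**Property 1.** *On every connected graph and for every link law of Section 2,*

$$T^*\le130\,\Phi(v,K).$$

**Property 2.** *On every connected regular graph with common outages,*

$$\tfrac1{16}\,\Phi\Big(\frac{1-p}p,K\Big)\ \le\ T^*\ \le\ 130\,\Phi\Big(\frac{1-p}p,K\Big).$$

**Property 3.** *On every connected $d$-regular graph with independent links, let $\gamma=\operatorname{avg}_k(\sigma_L/\sigma_k)$. Then*

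$$T^*\ge\max\Big\{\sqrt{\frac{3K}{40}},\ \frac{\Phi(\bar v,K)}{16\gamma}\Big\},\qquad\text{and}\qquad T^*\ge\Big(1-\frac2{\bar v}\Big)^2\frac K{32d}\quad\text{if }\bar v>2.$$

The bound in Property 1 is achieved by

$$\beta=\frac{mz}{2p\sigma_L},\qquad\mu=\frac{2\beta p}{a},\tag{10}$$

with $a$ and $z$ from Table 1. Any upper bound on $v$ may replace $v$ in both the table and the resulting estimate.

**Table 1 Parameter selection for MB-ADM**

| Regime | $a$ | $z$ |
|---|---|---|
| $v\le2-K^{-1/3}$ | $(2-v)/10$ | $\sqrt{aK}/4$ |
| $2-K^{-1/3}\le v\le2+K^{-1/3}$ | $K^{-1/3}/15$ | $K^{1/3}/16$ |
| $v\ge2+K^{-1/3}$ | $(v-2)/(5v)$ | $1/(16(v-2))$ |

**Remark 2.** The equation $(1-p)/p=2$ means $p=1/3$. For $p>1/3$, Lemma 1 and Property 1 give

$$T^*\le130\sqrt{\frac{p\,\kappa\chi}{3p-1}}$$

on every connected graph, whatever the correlation between links. By Property 2, the threshold $1/3$ cannot be lowered.

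For independent links on an edge-transitive $d$-regular graph, such as a torus with equal sides, $v=\bar v=2(1-p)(1-1/L)/(pd)$. Fix $p$ and $d$, and let $L$ be large. Then $T^*=\Theta(\sqrt K)$ if $p>1/(d+1)$, and $T^*=\Theta(K)$ if $p<1/(d+1)$.

**Remark 3.** The slowdown can be removed by changing one coefficient of the algorithm. Take $\theta=\max\{1,v\}$, and use (10) with $a=1/(4\theta^2)$ and $z=\sqrt{aK}/4$. Then $\varepsilon\le\frac{11}6v-2\theta\le0$, and (20) in Appendix 1 gives $T\le65\max\{1,v\}\sqrt K$ for every $p>0$. The idea of strengthening the extrapolation when updates are rare comes from stochastic PDHG [12], which uses the weight $1/p$.

### Connection between MB-ADM and TB-ADM

By TB-ADM over unreliable links we mean the case $\mu=2\beta$. This is the two-block method of [1] with penalty $c=\mu$, in which an agent substitutes its own value for a missing one. The simulations in [1] show a modest advantage for MB-ADM over reliable links. Over unreliable links, the advantage can be unbounded.

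**Proposition 4. (rings with independent links)** *Fix $p$, and let the graph be a ring with $L$ sufficiently large. The implied constants below depend only on $p$.*

**Property 1.** *We have $T^*=\Theta(\sqrt\kappa\,L)$ if $p>1/3$, and $T^*=\Theta(\kappa L^2)$ if $p<1/3$. If $p=1/3$ and $m=M$, then $T^*=\Theta(L^{6/5})$.*

**Property 2.** *If $p<(5-\sqrt5)/6\approx0.46$, then $\inf_{\beta>0}T(2\beta,\beta)=\Omega(\kappa L^2)$.*

**Remark 4.** For $1/3<p<(5-\sqrt5)/6$, the best time constant of TB-ADM is therefore at least of the order of $(T^*)^2$. Also, $L^{6/5}$ is of order $K^{3/5}$, which is smaller than $K^{2/3}$. So the critical exponent depends on the link model, and $\gamma$ cannot be dropped from Property 3 of Proposition 3.

## 4 Conclusion

For smooth strongly convex objectives, tuned MB-ADM has time constant $O(\sqrt{\kappa\chi})$ on every connected graph whenever the links work with a fixed probability above $1/3$. This threshold is sharp in the worst case. For common outages on regular graphs, the best time constant is now known up to an absolute constant for every $p$.

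Our lower bounds concern regular graphs and constant parameters. All results assume bidirectional failures that are i.i.d. over time, and the tuning uses $m$, $M$, $p$, $\sigma_2$ and $\sigma_L$. Lower bounds on irregular graphs, bursty failures and one-directional losses are not treated.

## Appendix 1

In one-step calculations we drop the index $t$ and mark time $t+1$ by a superscript $+$. We put $\Delta=x^+-x$ and $r=Ax+w$.

### Proof of Lemma 1

Let $\Pi=W^\dagger W$ and $Y=(W^\dagger)^{1/2}W_t(W^\dagger)^{1/2}$. Then $0\preceq Y\preceq\Pi$ and $\mathbb EY=p\Pi$. Hence $Y^2\preceq Y$ and

$$\mathbb E(Y-p\Pi)^2\preceq p(1-p)\Pi,$$

with equality for common outages. This is (2) with $v=(1-p)/p$.

For independent links, the left side of (2) equals $(1-p)\sum_eR_eu_eu_e^T$, which gives the upper bound. Taking the trace of (2) against $W^\dagger$ gives $(1-p)\sum_eR_e^2\le vp(L-1)$. Since $\sum_eR_e=\operatorname{tr}\Pi=L-1$, the Cauchy–Schwarz inequality gives $v\ge\bar v$. On an edge-transitive graph all $R_e$ are equal, so the two bounds coincide. ∎

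### Proof of Proposition 1

**Property 1.** Here (4) reads

$$y^+=y+r,\qquad(P+hI)x^+=Px-y-2r.\tag{11}$$

Suppose $B\succ0$, and put $o=2(P+hI)x+y$. Then

$$o^+=2Px-y-3r=-o+Bx-3w.$$

Using (5), we obtain

$$\begin{aligned}\mathbb E_t\|y^+\|_{A^\dagger}^2&=\|y\|_{A^\dagger}^2+2\langle x,y\rangle+\|x\|_A^2+\mathbb E_t\|w\|_{A^\dagger}^2,\\ \mathbb E_t\|o^+\|_{B^{-1}}^2&=\|o\|_{B^{-1}}^2-2\langle x,y\rangle-\|x\|^2_{2hI+3A}+9\,\mathbb E_t\|w\|_{B^{-1}}^2.\end{aligned}$$

Thus $J=\|y\|_{A^\dagger}^2+\|o\|_{B^{-1}}^2$ satisfies the identity

$$\mathbb E_tJ^+=J-2\|x\|_{hI+A}^2+\mathbb E_t\|w\|^2_{A^\dagger+9B^{-1}}.\tag{12}$$

Under (6), summing (12) gives $\sum_t\mathbb E\|x_t\|^2<\infty$. Solving the second equation of (11) for $y$ gives the same for $y_t$. The second-moment matrix of the state evolves by a fixed linear map on a finite-dimensional space. The powers of this map tend to zero on rank-one symmetric matrices, which span that space. So they decay geometrically, and (4) is stable.

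For necessity, note that the mean state obeys (11) with $w=0$. Eliminating $y$ gives a second-order recursion with characteristic matrix

$$Q(\xi)=(\xi-1)^2P+h\xi(\xi-1)I+(2\xi-1)A.$$

We have $Q(-1)=B$, and $Q(\xi)\succ0$ for large negative $\xi$. If $B\not\succ0$, then $Q(\xi)x=0$ for some $\xi\le-1$ and $x\ne0$. The state $(x,Ax/(\xi-1))$ is then an eigenvector of the mean recursion with eigenvalue $\xi$, so stability fails.

For $p=h=1$, the bijection $(x_t,y_t)\mapsto(x_{t+1},x_t)$ of $\mathbb R^{2L}$ conjugates (11) to the transition matrix of [1]. The recursion conserves $\mathbf 1^Ty$. Hence $\rho_M$ is its spectral radius on the subspace $\mathbf 1^Ty=0$. Condition (6) is automatic for $p=1$, and the last assertion follows.

**Property 2.** Now $P=\bar\mu I$, so the mean recursion decouples along the eigenvectors of $W$. The component of $x_t$ along $\mathbf 1$ is deterministic, and it is multiplied by $\bar\mu/(\bar\mu+h)$ in each round. Write $\bar x_t=\mathbb Ex_t$. We use three facts.

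(a) Take the zero initialization, and let $b$ have a nonzero component along the $k$th eigenvector, where $k\ge2$. That component of $\bar x_t$ vanishes at $t=0$ but not at $t=1$. Its generating function in a variable $s$ is therefore a nonzero multiple of $s/((1-\xi_1s)(1-\xi_2s))$, where $\xi_1,\xi_2$ are the roots of

$$Q_k(\xi)=\bar\mu(\xi-1)^2+h\xi(\xi-1)+\alpha_k(2\xi-1).$$

So its exponential rate is $\max_i|\xi_i|$, and it tends to zero only if both roots lie in the open unit disc. In particular, convergence for every $b$ forces $B\succ0$.

(b) Suppose $B\succ0$. For $\alpha\in\{\alpha_2,\dots,\alpha_L\}$, run the scalar noise-free form of (11) with $A=\alpha$ from $x_1=-2/(\bar\mu+h)$ and $y_1=1$. Let $G_j(\alpha)$ be the resulting $x_j$. This is the response to a unit value of $w_0$. Here $o_1=-3$, and the state tends to zero by Property 1. Summing (12) gives

$$2(h+\alpha)\sum_{j\ge1}G_j(\alpha)^2=\frac1\alpha+\frac9{2h+4\bar\mu-3\alpha},\qquad\text{that is,}\qquad\alpha^2\sum_{j\ge1}G_j(\alpha)^2=\psi(\alpha).$$

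Let $G_j$ be the symmetric matrix with eigenvalue $G_j(\alpha_k)$ on the $k$th eigenvector of $W$ for $k\ge2$, and with $G_j\mathbf 1=0$. Then $x_t=\bar x_t+\sum_{n<t}G_{t-n}w_n$, and the noise terms are uncorrelated.

(c) Suppose nonnegative sequences satisfy

$$Z(t)=\bar Z(t)+\sum_{n<t}c_{t-n}Z(n),\tag{13}$$

and $0<\sum_t\varrho^t\bar Z(t)<\infty$ for some $\varrho\ge1$. Then $\sum_t\varrho^tZ(t)<\infty$ if and only if $\sum_j\varrho^jc_j<1$. To see this, multiply (13) by $\varrho^t$ and sum, using partial sums for sufficiency.

For common outages, the second moment of the $k$th component of $x_t$ satisfies (13) with $c_j=v\alpha_k^2G_j(\alpha_k)^2$. Since $\psi$ is increasing, (a)–(c) give the stated criterion. Square summability implies stability as in Property 1.

For independent links, put $X_e(t)=\mathbb E(u_e^Tx_t)^2$ and $\bar X_e(t)=(u_e^T\bar x_t)^2$. Then

$$X(t)=\bar X(t)+\sum_{n<t}\Gamma_{t-n}X(n),\qquad(\Gamma_j)_{ee'}=4\beta^2p(1-p)(u_e^TG_ju_{e'})^2.$$

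Each $\Gamma_j$ is symmetric and nonnegative. Its mean row sum is

$$c_j=\frac{4\beta^2p(1-p)}{|\mathcal E|}\operatorname{tr}(WG_jWG_j)=\bar v\,\operatorname{avg}_k\alpha_k^2G_j(\alpha_k)^2.\tag{14}$$

Take the zero initialization and a vector $b$ with distinct entries. Then $\bar X(1)>0$ entrywise. If $X=\sum_tX(t)$ is finite, then $\Gamma=\sum_j\Gamma_j$ satisfies $\Gamma X<X$ entrywise, with $X>0$. So the spectral radius of $\Gamma$ is below $1$. By symmetry, its mean row sum is also below $1$, and this is (7).

If the graph is edge-transitive, all row sums of $\Gamma_j$ are equal, because $G_j$ commutes with graph automorphisms. Then $Z(t)=\mathbb E\|x_t\|_W^2$ satisfies (13) with the coefficients (14). Fact (c) gives sufficiency. ∎

### Proof of Proposition 2

The proof uses only (4), (5) and the assumptions on $f$, with $\alpha_2$ and $\alpha_L$ the extreme positive eigenvalues of $A$. Put

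$$F(x)=f(x^*+x)-f(x^*)-\langle\nabla f(x^*),x\rangle,\quad S=P-\theta A\succ0,\quad\zeta=g+y+\theta Ax,\quad c_\theta=\theta^2+\theta+\tfrac12.$$

From (4),

$$S\Delta=-(\zeta^++\theta w),\qquad\zeta^+-\zeta=g^+-g+r+\theta A\Delta.\tag{15}$$

Since $A\preceq\frac a{1-\theta a}S$ and $w\in\operatorname{range}A$, we have $\|w\|_{S^{-1}}^2\le\frac a{1-\theta a}\|w\|_{A^\dagger}^2$. By (5) and (8),

$$\mathbb E_t\big(\|w\|_{A^\dagger}^2+c_\theta\|w\|_{S^{-1}}^2\big)\le(2\theta+\varepsilon)\|x\|_A^2\le2\theta\|x\|_A^2+\tfrac m4\|x\|^2.\tag{16}$$

*Step 1: A decreasing energy.* Let $U=\|x\|_P^2+\langle x,y\rangle+\|y\|_{A^\dagger}^2$. Taking the inner product of the second equation of (4) with $x+x^+$ gives

$$U^+-U=-\langle g^++\theta r,x+x^+\rangle-\langle y+y^+,x\rangle+\|y^+\|_{A^\dagger}^2-\|y\|_{A^\dagger}^2.$$

The last three terms together have conditional mean $\mathbb E_t\|w\|_{A^\dagger}^2$. Convexity and $F(0)=0$ give

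$$\langle g,\Delta\rangle\le F(x^+)-F(x)\le\langle g^+,x^+\rangle-F(x).$$

Hence

$$-\langle g^+,x+x^+\rangle=-2\langle g^+,x^+\rangle+\langle g^+,\Delta\rangle\le-\langle g^+,x^+\rangle-F(x)+\langle g^+-g,\Delta\rangle.$$

Also $\mathbb E_t\langle r,x+x^+\rangle=2\|x\|_A^2+\mathbb E_t\langle r,\Delta\rangle$. Therefore

$$\mathbb E_tU^+-U\le\mathbb E_t\big[-\langle g^+,x^+\rangle+\|w\|_{A^\dagger}^2+\langle g^+-g-\theta r,\Delta\rangle\big]-F(x)-2\theta\|x\|_A^2.$$

We now bound the last inner product. By (15),

$$g^+-g-\theta r=\big[\zeta^+-\zeta-(1+\theta)w\big]-\big[(1+\theta)Ax+\theta A\Delta\big].$$

For the second bracket, $\theta\ge1$ gives

$$\langle(1+\theta)Ax+\theta A\Delta,\Delta\rangle=\tfrac{1+\theta}2\big(\|x^+\|_A^2-\|x\|_A^2\big)+\tfrac{\theta-1}2\|\Delta\|_A^2\ge\tfrac{1+\theta}2\big(\|x^+\|_A^2-\|x\|_A^2\big).$$

For the first bracket, (15) gives

$$\langle\zeta^+-\zeta-(1+\theta)w,\Delta\rangle=-\|\zeta^+\|_{S^{-1}}^2+\langle\zeta^+,\zeta+w\rangle_{S^{-1}}+\theta\langle\zeta,w\rangle_{S^{-1}}+\theta(1+\theta)\|w\|_{S^{-1}}^2.$$

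Bound the second term on the right by $\frac12\|\zeta^+\|_{S^{-1}}^2+\frac12\|\zeta+w\|_{S^{-1}}^2$. Since $\mathbb E_tw=0$, the conditional mean of the right side is then at most

$$\tfrac12\|\zeta\|_{S^{-1}}^2-\tfrac12\mathbb E_t\|\zeta^+\|_{S^{-1}}^2+c_\theta\,\mathbb E_t\|w\|_{S^{-1}}^2.$$

Define $V=U+\frac{1+\theta}2\|x\|_A^2+\frac12\|\zeta\|_{S^{-1}}^2$. Combining these estimates with (16) and $F(x)\ge\frac m2\|x\|^2$, we obtain

$$\mathbb E_tV^+-V\le-\mathbb E_t\langle g^+,x^+\rangle-\tfrac m4\|x\|^2.\tag{17}$$

*Step 2: Decay of the multiplier.* We add a primal-dual cross term, a device used for continuous-time dynamics in [21]. Let $C=\langle Px,y\rangle_{A^\dagger}$. By (4),

$$C^+-C=-\|y^+\|_{A^\dagger}^2-\langle g^+,y^+\rangle_{A^\dagger}-\theta\langle r,y^+\rangle_{A^\dagger}+\langle Px,r\rangle_{A^\dagger}.$$

We have $\mathbb E_t\langle w,y^+\rangle_{A^\dagger}=\mathbb E_t\|w\|_{A^\dagger}^2\ge0$ and $\mathbb E_t\langle Px,r\rangle_{A^\dagger}\le\bar\mu\|x\|^2$. Young's inequality therefore gives

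$$\mathbb E_tC^+-C\le-\tfrac12\mathbb E_t\|y^+\|_{A^\dagger}^2+\mathbb E_t\|g^+\|_{A^\dagger}^2+\theta^2\|x\|_A^2+\bar\mu\|x\|^2.$$

Here $\theta^2\|x\|_A^2\le\bar\mu\|x\|^2$. Cocoercivity of the gradient gives $\|g^+\|_{A^\dagger}^2\le(M/\alpha_2)\langle g^+,x^+\rangle$. Put

$$\eta=\min\Big\{\frac{\alpha_2}{2M},\frac m{16\bar\mu}\Big\},\qquad\tilde V=V+\eta C.$$

Using (17) and $\langle g^+,x^+\rangle\ge m\|x^+\|^2$, we get

$$\tilde V-\mathbb E_t\tilde V^+\ge\tfrac m2\mathbb E_t\|x^+\|^2+\tfrac m8\|x\|^2+\tfrac\eta2\mathbb E_t\|y^+\|_{A^\dagger}^2.\tag{18}$$

*Step 3: Comparing the energy with its decrease.* Since $\eta^2\bar\mu/\alpha_2\le1/32$,

$$|\eta C|\le\eta\sqrt{\bar\mu/\alpha_2}\,\|x\|_P\|y\|_{A^\dagger}\le\tfrac18\big(\|x\|_P^2+\|y\|_{A^\dagger}^2\big).$$

Moreover, $|\langle x,y\rangle|\le\|x\|_A\|y\|_{A^\dagger}$. This product is at most $\|x\|_A^2+\frac14\|y\|_{A^\dagger}^2$, and it is also at most $\frac12(\|x\|_P^2+\|y\|_{A^\dagger}^2)$. With $A\preceq\frac{1+\theta}2A\preceq P$, it follows that

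$$\tfrac12\big(\|x\|_P^2+\|y\|_{A^\dagger}^2\big)\le\tilde V\le3\|x\|_P^2+2\|y\|_{A^\dagger}^2+\tfrac12\|\zeta\|_{S^{-1}}^2.\tag{19}$$

By (15), $\frac12\|\zeta^+\|_{S^{-1}}^2\le\|\Delta\|_P^2+\theta^2\|w\|_{S^{-1}}^2$. By (16), $\theta^2\mathbb E_t\|w\|_{S^{-1}}^2\le(2\bar\mu+\frac m4)\|x\|^2$. Hence

$$\mathbb E_t\tilde V^+\le5\bar\mu\,\mathbb E_t\|x^+\|^2+\big(4\bar\mu+\tfrac m4\big)\|x\|^2+2\,\mathbb E_t\|y^+\|_{A^\dagger}^2.$$

Multiply this by $\delta=\min\{\eta/4,1/4\}$ and compare it with (18) term by term. We obtain $(1+\delta)\mathbb E_t\tilde V^+\le\tilde V$. Iterating and using (19) proves (9). ∎

### Proof of Proposition 3

**Property 1.** The choice (10) gives $\alpha_L=mz$, $\alpha_2=mz/\chi$ and $\bar\mu\le2mz/a$. Whenever $\theta^2a<1$ and $\varepsilon z\le1/4$, Proposition 2 therefore yields

$$T\le1+\frac1\delta\le1+\max\Big\{\frac{8K}z,\ \frac{128z}a,\ 4\Big\}.\tag{20}$$

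In Table 1 we have $\theta=1$ and $a\le1/5$, so $\varepsilon\le v-2+5va$. We check its three rows.

*Case 1.* Here $\varepsilon\le0$, and $8K/z=128z/a=32\sqrt{10}\,\Phi$.

*Case 2.* Here $v\le3$, so $\varepsilon\le2K^{-1/3}$ and $\varepsilon z\le1/8$. Also $8K/z=128\Phi$ and $128z/a=120\Phi$.

*Case 3.* Here $\varepsilon\le2(v-2)$, so $\varepsilon z\le1/8$. Also $8K/z=128\Phi$. Since $v/(v-2)^3\le K^{2/3}+2K\le3K$, we have $128z/a=40v/(v-2)^2\le120\Phi$.

In all cases $\Phi\ge1/\sqrt2$, so $T\le1+128\Phi\le130\Phi$.

**Properties 2 and 3.** The upper bound in Property 2 follows from Property 1 and Lemma 1. For the lower bounds, fix any $\mu,\beta$ with $T=T(\mu,\beta)<\infty$. Put

$$\phi=\frac m{\alpha_L},\qquad\omega=\frac{\alpha_L}{4\bar\mu+2m},\qquad\ell_k=\frac{\sigma_k}{\sigma_L}.$$

*Step 1: Two slow modes.* We test the algorithm on the quadratic objectives of Proposition 1. Taking $h=m$ and $b=\mathbf 1$ gives $\rho\ge(1+m/\bar\mu)^{-2}\ge1-2m/\bar\mu$. Hence $\bar\mu\le2mT$.

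Next take $h=M$, and let $b$ be an eigenvector for $\sigma_2$. The roots of

$$Q_2(1-s)=(\bar\mu+M)s^2-(M+2\alpha_2)s+\alpha_2$$

satisfy $1/s_1+1/s_2>M/\alpha_2$. So one of them has $|s|\le2\alpha_2/M$. By fact (a) and Jensen's inequality, $\rho\ge|1-s|^2\ge1-4\alpha_2/M$. Since $\alpha_2/M=1/(\phi K)$ and $T\ge1$, we conclude that

$$\phi\le\frac{4T}K,\qquad\omega\ge\frac1{10\phi T}\ge\frac K{40T^2}.\tag{21}$$

*Step 2: The stability constraint.* Apply Property 2 of Proposition 1 with $h=m$. The condition $B\succ0$ says that $\omega<1/3$. With (21), this proves $T\ge\sqrt{3K/40}$. Moreover,

$$2\psi(\alpha_k)\ge\frac{\ell_k}{\phi+\ell_k}(1+9\omega\ell_k).$$

For common outages, it follows that $v(1+9\omega)<2(1+\phi)$.

For independent links, define $H(s)=\operatorname{avg}_k\frac s{s+\sigma_k}$. Regularity gives $\operatorname{avg}_k\ell_k\ge1/2$, and the function $\ell\mapsto\ell^2/(\phi+\ell)$ is convex and increasing. So (7) and Jensen's inequality imply

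$$\bar v\Big(1-H(\phi\sigma_L)+\frac{9\omega}{2(1+2\phi)}\Big)<2.\tag{22}$$

Jensen's inequality also gives $1-H(\phi\sigma_L)=\operatorname{avg}_k(1+\phi/\ell_k)^{-1}\ge(1+\gamma\phi)^{-1}$, where $\gamma\ge1$.

Let $(\hat v,\hat\gamma)=(v,1)$ for common outages, and $(\hat v,\hat\gamma)=(\bar v,\gamma)$ for independent links. In both models we have shown that $\hat v(1+\frac92\omega)<2+4\hat\gamma\phi$. For $\hat v\ge1$, this implies $3\omega<2-\hat v+4\hat\gamma\phi$. For $\hat v<1$, the same inequality follows from $3\omega<1$. By (21),

$$\frac{3K}{40T^2}<2-\hat v+\frac{16\hat\gamma T}K.\tag{23}$$

*Step 3: Solving (23).* Write $\Phi=\Phi(\hat v,K)$. If $\hat v\ge2+K^{-1/3}$, then positivity of the right side of (23) gives $T>\Phi/(16\hat\gamma)$.

Otherwise put $\tau=\max\{2-\hat v,K^{-1/3}\}$, so that $\Phi=\sqrt{K/\tau}\le K^{2/3}$. If $T<\Phi/(16\hat\gamma)$, then the right side of (23) is at most $2\tau$, while the left side exceeds $19\tau$. This is impossible, so $T\ge\Phi/(16\hat\gamma)$ in all cases.

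*Step 4: The bound without $\gamma$.* We claim that, on every connected graph,

$$H(s)\le2\sqrt s\qquad(s>0).\tag{24}$$

Let $\varphi\perp\mathbf 1$ and $\varphi_i>0$. Choose a simple path from $i$ to a vertex where $\varphi\le0$, and telescope the squared positive part of $\varphi$ along it. This gives

$$\varphi_i^2\le\sum_{\{j,l\}\text{ on the path}}|\varphi_j-\varphi_l|\,(|\varphi_j|+|\varphi_l|)\le2\|\varphi\|_W\|\varphi\|\le s^{-1/2}\|\varphi\|^2_{sI+W}.$$

Take $\varphi$ to be the $i$th column of $(sI+W)^{-1}\Pi$. Then $\varphi_i=\|\varphi\|_{sI+W}^2>0$, so $\varphi_i\le s^{-1/2}$. Summing over $i$ gives $\sum_{k\ge2}(s+\sigma_k)^{-1}\le Ls^{-1/2}$, which proves (24).

If $\bar v>2$, then (21), (22), (24) and $\sigma_L\le2d$ give

$$1-2/\bar v<H(\phi\sigma_L)\le\sqrt{32dT/K}.$$

This is the last assertion of Property 3. ∎

### Proof of Proposition 4

On the ring, $v=\bar v=(1-1/L)(1-p)/p$. The positive Laplacian eigenvalues are $4\sin^2(\pi j/L)$ for $1\le j<L$. In particular, $\sigma_2\ge16/L^2$, $\chi\le L^2/4$ and $\chi=\Theta(L^2)$.

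**Property 1.** The cases $p\ne1/3$ follow from Proposition 3. Let $p=1/3$ and $m=M$. By scaling the objectives and both parameters, we may take $m=M=1$. Then $K=\chi$ and $\bar v=2(L-1)/L$.

*Lower bound.* Suppose $T\le K/4$, since otherwise there is nothing to prove. Then $\phi\le1$ by (21). From (21), (22), (24) and $1/(L-1)\le2/L\le\sqrt{T/K}$, we get

$$\frac{3K}{80T^2}\le\frac{3\omega}2<H(\phi\sigma_L)+\frac1{L-1}\le9\sqrt{T/K}.$$

Hence $T^{5/2}\ge K^{3/2}/240$, and $T=\Omega(L^{6/5})$.

*Upper bound.* The coordinates decouple, so let $N=1$. Put $s=L^{-4/5}$. For large $L$, at least $L\sqrt s/(4\pi)$ of the positive eigenvalues are at most $s$. Thus $H(s)\ge\sqrt s/26$.

Choose $\beta$ and $\mu$ so that $2\beta p=1/(8s)$ and $a=\sqrt s/130$. Then

$$\alpha_k=\frac{\sigma_k}{8s},\qquad\alpha_2\ge2L^{-6/5},\qquad\bar\mu=65L^{6/5}.$$

So the number $\delta$ in (9) equals $L^{-6/5}/4160$. Put $\varrho=1+\delta/2$.

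For each $k\ge2$, consider an auxiliary scalar recursion (4) with $A=\alpha_k$, $P=\bar\mu$, $g_t=x_t$ and initial state $(1,0)$. Its noise is $w_t=\pm\sqrt{v_k}\,\alpha_kx_t$, with independent fair signs and

$$v_k=\frac{2+1/(4\alpha_k)}{1+5a}.$$

This recursion satisfies (5) and (8) with $v_k$ in place of $v$. The proof of Proposition 2 therefore gives $\mathbb Ex_t^2=O((1+\delta)^{-t})$. These second moments satisfy (13) with $c_j=v_k\alpha_k^2G_j(\alpha_k)^2$. By fact (c),

$$\alpha_k^2\sum_j\varrho^jG_j(\alpha_k)^2<\frac1{v_k}=\frac{1+5a}2\cdot\frac{\sigma_k}{s+\sigma_k}.$$

Now return to the ring. Since $\bar v<2$ and $5a\le H(s)$, the coefficients (14) satisfy

$$\sum_j\varrho^jc_j<(1+5a)(1-H(s))<1.$$

Proposition 2 with zero noise gives $\|\bar x_t\|^2=O((1+\delta)^{-t})$. Fact (c) then gives $\sum_t\varrho^t\,\mathbb E\|x_t\|_W^2<\infty$. The component of $x_t$ along $\mathbf 1$ equals that of $\bar x_t$. Hence $T\le1+2/\delta=O(L^{6/5})$.

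**Property 2.** For $\mu=2\beta$, the numbers $\alpha_k/\bar\mu$ are $p\sin^2(\pi j/L)$ for $1\le j<L$. Take $h=m$ and put $\nu=m/\bar\mu$. Then $\psi(\bar\mu s)=\Psi_\nu(s)$, where

$$\Psi_\nu(s)=\frac s{2(\nu+s)}\Big(1+\frac{9s}{2\nu+4-3s}\Big).$$

For $0<s\le1$, this increases to $-1+6/(4-3s)$ as $\nu\downarrow0$. By monotone convergence,

$$\lim_{\nu\downarrow0}\ \frac{1-p}{p}\cdot\frac1\pi\int_0^\pi\Psi_\nu(p\sin^2\vartheta)\,d\vartheta=\frac{1-p}p\Big(\frac3{\sqrt{4-3p}}-1\Big).$$

The limit exceeds $1$ exactly when $3(1-p)>\sqrt{4-3p}$, that is, when $p<(5-\sqrt5)/6$. For such $p$, fix $\nu_0>0$ at which the expression under the limit already exceeds $1$.

By convergence of Riemann sums and monotonicity in $\nu$, condition (7) fails for all $\nu\le\nu_0$ once $L$ is large. So $T<\infty$ forces $\nu>\nu_0$. Since $\alpha_L\le\bar\mu$, we get $\phi>\nu_0$. Finally, (21) gives $T\ge\nu_0K/4=\Omega(\kappa L^2)$. ∎
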